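# A short proof that contrastive representations of structured treatments identify the causal latents

Claude

*Autonomous unpublished manuscript*

## Abstract

A structured treatment, such as a text or an image, mixes latent factors that affect the outcome with latent factors that do not. Corcoll et al. (2024) showed that contrasting units with equal covariates recovers exactly the first kind. Their proof is a reduction to an identifiability theorem for data augmentation. We give a short, direct proof under the same assumptions on the causal model. Once one covariate value is fixed, the contrastive criterion becomes an inequality that holds at every point of the latent space. One substitution in this inequality removes the non-causal latents, and a second shows that the causal latents are kept.

## 1 Introduction

Many causal questions concern treatments too rich to be described by a single number. The wording of a reminder message, for example, may affect whether a patient attends an appointment. Its urgency may matter while its formatting does not, yet the analyst sees only the whole message. One would like a representation that keeps the urgency and drops the formatting.

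Corcoll et al. (2024) learn such a representation by comparing units with the same covariates. Two treatments are pulled together if the outcomes agree and pushed apart if they differ. The main result, their Theorem 3, is that this block-identifies the causal latents. They prove it by interpreting positive pairs as data augmentations and then invoking Theorem 4.2 of von Kügelgen et al. (2021), which does the identification.

That theorem is designed for augmentations that perturb random subsets of dependent latents, possibly by small amounts. We observe that this difficulty disappears on conditioning on the covariates. The latents behind a sample and its positive and negative partners are then independent and can take any values. In particular, the negative partner can come arbitrarily close to the sample, and the positive partner must be embedded at least as close.

Our contributions are:

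1. A self-contained proof of the identification theorem. When negative pairs prevent collapse, it uses only conditioning and continuity. When an invertible encoder prevents collapse, it adds one use of the inverse function theorem.
2. The same conclusion, by the same argument, for a triplet loss, where alignment of positive pairs is derived and need not be assumed.
3. A converse and two examples, which show that nothing is lost in the way we make the original statement precise.

The whole argument is the proof of Theorem 3 in Section 4. It does not use Theorems 1 and 2.

## 2 Background and definitions

We work with structural causal models (Pearl, 2009). A treatment $T=m(T_C,T_{nC})$ lies in a space $\mathcal T$ and is built from causal latents $T_C\in\mathcal C$ and non-causal latents $T_{nC}\in\mathcal S$. Here $\mathcal C\subseteq\mathbb R^k$ and $\mathcal S\subseteq\mathbb R^d$ are connected open sets, for instance the whole spaces, and $k,d\ge 1$. An *encoder* is a continuous map $\psi:\mathcal T\to\mathbb R^n$, for any $n$.

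**Definition 1 (Block identification; von Kügelgen et al., 2021).** An encoder $\psi$ *block-identifies* the causal latents if there is a map $\phi$, invertible onto its image, such that $\psi(m(c,s))=\phi(c)$ for all $c\in\mathcal C$ and $s\in\mathcal S$.

A distribution has *full support* if every nonempty open set has positive probability. Finite products of such distributions have full support. So do their images under continuous surjections, since the preimage of a nonempty open set is nonempty and open.

## 3 The problem

Throughout, we assume the model in Theorem 3 of Corcoll et al. (2024). With covariates $X$ and outcome $Y$,

$$
X=l(\epsilon_X),\quad T_C=g(X,\epsilon_{T_C}),\quad T_{nC}=h(X,\epsilon_{T_{nC}}),\quad T=m(T_C,T_{nC}),\quad Y=f(T_C,X).
$$

The noise terms are independent, with smooth densities that are positive almost everywhere. The functions are smooth and invertible with smooth inverses. Explicitly, $m$ is a diffeomorphism from $\mathcal C\times\mathcal S$ onto $\mathcal T$. For each $x$, the maps $g(x,\cdot)$ and $h(x,\cdot)$ are diffeomorphisms onto $\mathcal C$ and $\mathcal S$, and $f(\cdot,x)$ is a diffeomorphism onto its image. Invertibility is thus understood at fixed covariates, as in the linear example of Corcoll et al. Appendix A shows that the theorem is false if it is understood jointly in both arguments.

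A *data point* is a triple $[t,x,y]$ that these equations can produce. The method compares data points that share $x$.

**Positive pairs:** $[t,x,y]$ and $[t',x,y]$ with $t\ne t'$.

**Negative pairs:** $[t,x,y]$ and $[t',x,y']$ with $y\ne y'$.

In the population, these are sampled as follows. Draw $[T,X,Y]$ from the model. Then independently draw $T^+$ from the law of the treatment given $(X,Y)$, and $(T^-,Y^-)$ from the law of treatment and outcome given $X$. The noise has a density, so $T^+\ne T$ and $Y^-\ne Y$ almost surely.

The original theorem does not name a loss, so we must say what pushing negative pairs apart means. Asking only that they be distinct almost surely is too weak, even if the representation has maximal entropy.

**Theorem 1.** *There is a model as above and a smooth encoder such that $\psi(T)=\psi(T^+)\ne\psi(T^-)$ almost surely and $\psi(T)$ is uniform on $(0,1)^k$, but $\psi$ does not block-identify the causal latents.*

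*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, and give each noise term the density $\frac2\pi|z|^2e^{-|z|^4}$. Let

$$X=\epsilon_X,\quad T_C=\epsilon_{T_C},\quad T_{nC}=X+\epsilon_{T_{nC}},\quad T=(T_C,T_{nC}),\quad Y=T_C+X.$$

Away from $0$, squaring is two-to-one with Jacobian determinant $4|z|^2$. Hence $T_C^2$ has the Gaussian density $\frac1\pi e^{-|w|^2}$. Define $\psi(T)$ by applying the $\mathcal N(0,\frac12)$ distribution function to each coordinate of $T_C^2$, so that $\psi(T)$ is uniform. Two treatments have the same representation exactly when their causal latents agree up to sign. This holds for every positive pair and has probability zero for a negative pair. It also rules out block identification. ∎

Block identification is the property one needs for estimating effects, as Corcoll et al. show. We include the short argument.

**Theorem 2.** *If $\psi$ block-identifies the causal latents, then back-door adjustment with $\psi(T)$ gives the conditional average treatment effects of $T_C$.*

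*Proof.* We have $Y=f(\phi^{-1}(\psi(T)),X)$. So $(z,x)\mapsto f(\phi^{-1}(z),x)$ is a regression function of $Y$ on $(\psi(T),X)$. At $z=\psi(m(c,s))$ it equals $f(c,x)=\mathbb E(Y\mid \mathrm{do}(T_C=c),X=x)$. Now subtract its values at two treatments. ∎

## 4 A direct proof that contrastive learning identifies the causal latents

The contrastive approach appears in three forms in Corcoll et al. (2024). It is described as merging positive pairs and separating negative ones. It is implemented with a triplet loss (Schroff et al., 2015). It is analysed through a theorem about invertible encoders. We treat all three at once.

**(A) Pairs.** $\psi(T)=\psi(T^+)$ almost surely, and $\psi(t)\ne\psi(t')$ for every negative pair.

**(B) Triplets.** The loss

$$\mathbb E\,\max\Big\{0,\ \|\psi(T)-\psi(T^+)\|-\|\psi(T)-\psi(T^-)\|+\gamma_X(Y,Y^-)\Big\}$$

is zero. The margin $\gamma_x(y,y')\ge0$ may be any measurable function that is continuous in $(y,y')$ and positive when $y\ne y'$.

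**(C) Invertible encoder.** $\psi(T)=\psi(T^+)$ almost surely, and $\psi$ is the first block of a diffeomorphism $(\psi,\eta):\mathcal T\to\mathcal C'\times\mathcal S'$, where $\mathcal C'\subseteq\mathbb R^k$ and $\mathcal S'\subseteq\mathbb R^d$ are connected open sets.

**Theorem 3.** *In the model of Section 3, every encoder satisfying (A), (B) or (C) block-identifies the causal latents.*

*Proof.* Put $\gamma=0$ in cases (A) and (C). Then in every case, almost surely,

$$\|\psi(T)-\psi(T^+)\|+\gamma_X(Y,Y^-)\le\|\psi(T)-\psi(T^-)\|.$$

Fix one value $x$ of $X$ given which this has probability one.

Given $X=x$, the latents $T_C=g(x,\epsilon_{T_C})$ and $T_{nC}=h(x,\epsilon_{T_{nC}})$ are independent with full support. Conditioning further on $Y$ is the same as conditioning on $T_C$, because $f(\cdot,x)$ is injective. So

$$T=m(c,s),\qquad T^+=m(c,s^+),\qquad T^-=m(c^-,s^-),$$

where $c,s,s^+,c^-,s^-$ are independent with full support. With $F=\psi\circ m$, the inequality reads

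$$\|F(c,s)-F(c,s^+)\|+\gamma_x\big(f(c,x),f(c^-,x)\big)\le\|F(c,s)-F(c^-,s^-)\|.\tag{1}$$

The set where (1) fails is open and has probability zero, so it is empty.

Take $(c^-,s^-)=(c,s)$. The right side vanishes, so $F(c,s)=F(c,s^+)$ for all $c,s,s^+$. Thus $F(c,s)=\phi(c)$ for some map $\phi$.

Take $c^-\ne c$. Then $f(c,x)\ne f(c^-,x)$, so we have a negative pair. Hence $\phi(c)\ne\phi(c^-)$, directly in case (A) and by (1) in case (B). This settles both cases.

In case (C), the map $(c,s)\mapsto(\phi(c),\eta(m(c,s)))$ is a diffeomorphism. Its Jacobian is block triangular, so the block $\partial_s(\eta\circ m)$ is invertible. By the inverse function theorem, each set $U_c=\eta(m(c,\mathcal S))$ is open. For any $a\in\mathcal C'$, bijectivity says that the nonempty sets $U_c$ with $\phi(c)=a$ partition $\mathcal S'$. Since $\mathcal S'$ is connected, there is exactly one such $c$. ∎

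**The criteria lose no generality.** Suppose an encoder block-identifies the causal latents through $\phi$. Then it satisfies (A), because positive pairs share their causal latents and negative pairs do not. It also satisfies (B), with the margin

$$\gamma_x\big(f(c,x),f(c',x)\big)=\|\phi(c)-\phi(c')\|.$$

So (A) is necessary as well as sufficient, and so is (B) for some margin. The first block of $m^{-1}$ satisfies all three criteria. In particular, (C) describes exactly the minimisers of $\mathbb E\|\psi(T)-\psi(T^+)\|^2$ among invertible encoders.

**The encoders of the original proof are covered.** Theorem 4.2 of von Kügelgen et al. (2021) concerns a fitted generative model with the correct latent dimensions and a diffeomorphic decoder $\hat m$. The fitted model gives both members of a pair the same first latent block, and it reproduces the law of $(T,T^+)$. The first blocks of $\hat m^{-1}(T)$ and $\hat m^{-1}(T^+)$ therefore agree almost surely, which is (C).

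Their Theorem 4.3 asks only that $(\psi,\eta)$ be a smooth bijection. Our proof covers this too, and indeed any continuous bijection. The sets $U_c$ are then open by invariance of domain: a continuous injection from an open subset of $\mathbb R^d$ into $\mathbb R^d$ has open image (Hatcher, 2002, Theorem 2B.3).

**Choosing the margin.** Suppose $f(\cdot,x)$ is $L$-Lipschitz for every $x$. Then $\psi(T)=L\,T_C$ has zero triplet loss for the observable margin $\|y-y'\|$. So when $n\ge k$, every encoder minimising this loss block-identifies the causal latents.

A constant positive margin has no minimiser on exact pairs. The loss of $\lambda T_C$ tends to zero as $\lambda\to\infty$, but the first substitution in (1) shows that zero loss requires $\gamma_x(y,y)=0$.

Like the original theorem, Theorem 3 concerns exact pairs in the population. It makes no claim about finite samples or pairs matched up to a threshold.

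## 5 Related work

The model, the pairs and the identification statement are due to Corcoll et al. (2024). So is the observation that equal covariates and outcomes force equal causal latents. We follow the arXiv version and have not consulted the later journal version (Corcoll et al., 2026).

The main step of von Kügelgen et al. (2021), on which the original proof rests, is an argument by contradiction. It supposes that the learned content depends on a style variable, and builds a region of positive measure on which invariance fails. Their content-invariance assumption also requires the law of the new style to depend on the old style alone. This need not hold for the positive pairs here, since $T_C$ carries information about $X$ and hence about the partner's non-causal latents. Fixing $X=x$ removes the need for both the construction and the assumption. We do not reprove their results for general augmentations. Their Theorem 4.4, which Corcoll et al. do not invoke, replaces invertibility by an entropy term. Theorem 1 shows that this variant fails in the present model, where densities may vanish on a null set.

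The closest direct arguments assume that content and style are independent, whereas here they are confounded by $X$. Lyu et al. (2022) identify shared components using differentiable, invertible encoders whose constraints hold at every point. The block-triangular Jacobian in case (C) is a standard device from this line of work; see also Kong et al. (2023). It gives local invertibility, which our connectedness step makes global.

Wibisono and Wang (2026, Appendix G) work with measurable encoders under a product law. They turn zero alignment loss into a factorisation by freezing one latent, which is close to our first substitution in cases (A) and (C). They then obtain injectivity on a set of full measure from additional style and reconstruction losses, which the method studied here does not have.

Triplet margins that vary with a continuous label have been used for regression, for example by Zheng et al. (2021). Passing from "almost surely" to "everywhere" by continuity is standard. What we add is the reduction to the single inequality (1), and the observation that setting the negative partner equal to the sample forces invariance.

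## 6 Conclusion

We gave a direct proof that contrasting treatments at equal covariates block-identifies their causal latents. At one fixed covariate value, the latents are independent with full support, so the contrastive inequality holds everywhere. Identification then follows from two substitutions. With negative pairs, the proof takes no derivatives and needs no knowledge of the latent dimensions.

## Appendix A: The meaning of invertibility

Suppose $g$, $h$ and $f$ were instead required to be invertible jointly in their two arguments. Take independent standard normal noise and let every structural function be an identity map:

$$X=\epsilon_X,\quad T_C=(X,\epsilon_{T_C}),\quad T_{nC}=(X,\epsilon_{T_{nC}}),\quad T=(T_C,T_{nC}),\quad Y=(T_C,X).$$

Let $\psi(t)=(t_1-t_3,\,t_2)$, so that $\psi(T)=(0,\epsilon_{T_C})$. This encoder satisfies (A). It satisfies (B) with margin $\|y-y'\|$, and (C) with $\eta(t)=(t_3,t_4)$. Yet $\psi(T)$ is independent of $X$, which is the first coordinate of $T_C$. Identification therefore fails under all three criteria, and the joint reading cannot be the intended one.
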